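# Distributed Platoon Control Under Private Quantization: Lower Bounds and Order-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized quantization can make the messages of a vehicle platoon $(0,\delta)$-differentially private. For a fixed linear controller, the known bound on the resulting mean-square error grows as $\delta^{-2}$. This paper determines, up to constant factors, the least error attainable when the quantizers and the controllers are both optimized. Each vehicle periodically broadcasts a privatized version of its own current state, privacy is required of each message, and the head vehicle maneuvers within a speed band. Message forwarding and ranging sensors are excluded, and no collision or speed constraints are imposed on the followers. For $N$ followers with two-sided communication range $r$ and an input limit $\bar u$ at least that of the head vehicle, the optimal collective mean-square error has order
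$$\frac N\delta+\frac1\delta\Big(\frac Nr\Big)^{3/2}+\frac{N^3}{r^2}\Big(1+\frac1{r\bar u\delta}\Big)^{2/3}.$$
The lower bound covers nonlinear, time-varying and randomized controllers. It reflects the fact that a private vehicle can inform its followers quickly only by incurring a tracking error. A dithered quantizer and a signaling controller attain the bound. For the standard probabilistic quantizer, we prove an additional lower bound of order $N\delta^{-4/3}$. The combined bound is tight when the inputs are unconstrained or every follower hears the head vehicle.

## I. Introduction

A platoon of connected vehicles keeps its formation by exchanging state information over wireless links. Its performance depends strongly on who hears whom [2]. Linear predecessor following with constant spacing amplifies disturbances [3], and local linear feedback cannot keep a long formation coherent [4]. Farnam and Sarlette [5] extended string instability to homogeneous nonlinear controllers with relative measurements, using the fact that information crosses a bounded number of vehicles per sampling period.

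The same links expose vehicle states to eavesdroppers. Randomized quantization has been proposed as an inexpensive protection in optimization [6] and in tracking control [7]. Zhang, Li and Lin [1] brought this idea to platoons. They showed that a probabilistic quantizer with step $\Delta$ is $(0,\delta)$-differentially private with $\delta=\zeta/\Delta$, where $\zeta$ is the adjacency radius. For a fixed linear controller and a head vehicle at constant speed, they bounded the mean-square tracking error by a multiple of $\Delta^2$. This gives a trade-off curve on which the error is proportional to $\delta^{-2}$. More recent studies address the joint design of a quantizer and a controller [8], privacy obtained from channel noise [9], and the cost of privacy in linear-quadratic games [10].

The curve in [1] describes one design. To our knowledge, no lower bound for this platoon architecture covers all private quantizers and all controllers. Results on optimal noise [11] concern a single release, and results on information velocity [12] assume links of prescribed quality. In a private platoon, the quality of a link is set by the control action. A message depends only weakly on the sender's state, so the sender must leave its place in the formation to be noticed quickly. The error spent on this signaling must be balanced against the error caused by late information.

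This paper resolves that balance, up to constants, in a sampled version of the model of [1] with a maneuvering head vehicle. As in [1], vehicles broadcast only their own quantized states, and privacy is imposed per message. There are three contributions. First, we prove a lower bound for all such quantizers and all causal controllers. It is uniform in the platoon length, the communication range, the privacy level and the input limit. Second, we attain it on the six topologies of [1] and on two-sided topologies of any range, for a platoon that starts in formation and has no state constraints. Under predecessor following with a fixed input limit, for example, the optimal collective error has order $N^{3/2}/\delta+N^3/\delta^{2/3}$. Third, we show that the quantizer of [1] forces a collective error of order at least $N\delta^{-4/3}$, and we find its optimal order for unconstrained inputs.

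Several tools are borrowed. The lower bound combines the two-point method [13] with a disagreement coupling in the spirit of [14], and it refines the propagation argument of [5]. Signaling through the plant goes back to Witsenhausen [15]; see also [16]. Repeating a symbol until it is acknowledged is the relaying scheme analyzed in [12]. Uniform noise is a known $(0,\delta)$-private mechanism [11], and it is known to permit faster estimation than averaging does [17], [18]. The new step is to bound the speed of information by the tracking error itself and to show that the resulting inequality is tight.

Section II sets up the problem, and Section III proves the lower bound. Section IV gives the matching design, and Section V treats the probabilistic quantizer. Section VI collects the resulting trade-offs, and Section VII concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\mathrm{TV}$ is total variation distance, $x_+=\max(x,0)$, and $1/\infty=0$. The positive constants $c,C,c_0,C_1,\dots$ depend only on the fixed parameters $h,\tau,V,W,\bar u_0,\zeta$ introduced below. In particular, they do not depend on $N,r,\delta,\bar u$ or $q$. The values of $c$ and $C$ may change between occurrences.

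## II. Modeling and Problem Description

### A. Communication Topology

The head vehicle has index $0$, and the followers have indices $1,\dots,N$. A fixed directed graph specifies which vehicles each follower hears. Every vehicle knows its own messages.

**Definition 1.** Let $r\in\{1,\dots,N\}$. A topology has *reach at most $r$* if no follower $i$ hears a vehicle of index less than $i-r$. It *supports range $r$* if one of the following holds:

- (T1) $r=1$, and every follower hears its predecessor.
- (T2) Every follower $i$ hears all vehicles $j$ with $|i-j|\le r$.
- (T3) $r=N$, and every follower hears the head vehicle.

The lower bounds use the first property, and the constructions use the second. The predecessor-following (PF) and bidirectional (BD) topologies have both properties with $r=1$. Two-predecessor following (TPF) has reach at most $2$ and supports range $1$. Their variants with links from the head vehicle (PLF, BDL, TPLF) have both properties with $r=N$. The *two-sided topology of range $r$*, which consists of exactly the links in (T2), has both properties with that $r$.

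### B. Vehicle Longitudinal Dynamics

As in [1], the state $x_i=[p_i,v_i,a_i]^\top$ obeys
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i, \tag{1}$$
where $\tau>0$. The platoon starts in formation, $x_i(0)=[-id,V,0]^\top$, with spacing $d$ and speed $V>0$.

The input $u_0$ is unknown to the followers. It is *admissible* if it is a deterministic measurable function such that
$$|u_0(t)|\le\bar u_0,\qquad |v_0(t)-V|\le W\qquad\text{for all }t\ge0,$$
where $\bar u_0,W>0$. The followers' inputs are locally bounded and satisfy $|u_i|\le\bar u$, with $\bar u\in[\bar u_0,\infty]$. The case $\bar u=\infty$ corresponds to the unconstrained inputs of [1].

### C. Problem Formulation

At each time $t_k=kh$, where $h>0$, vehicle $i$ broadcasts a message $y_{i,k}$ from a countable alphabet. Its law is
$$\mathcal Q_{i,k}(\,\cdot\mid x_i(t_k);\,y_{i,0},\dots,y_{i,k-1}),$$
and each message is generated with fresh randomness.

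**Definition 2.** Fix $\zeta>0$, and let $0<\delta\le1$. The quantizers are *$\delta$-private* if, for all $i$, $k$ and earlier messages $\mathbf y$,
$$\mathrm{TV}\big(\mathcal Q_{i,k}(\cdot\mid x;\mathbf y),\,\mathcal Q_{i,k}(\cdot\mid x';\mathbf y)\big)\le\delta\quad\text{whenever }\|x-x'\|_1\le\zeta .$$

This is the $(0,\delta)$-differential privacy of [1], required of each message. Dividing a segment into pieces of length at most $\zeta$ gives, for arbitrary $x$ and $x'$,
$$\mathrm{TV}\big(\mathcal Q_{i,k}(\cdot\mid x;\mathbf y),\,\mathcal Q_{i,k}(\cdot\mid x';\mathbf y)\big)\le\delta\big(1+\|x-x'\|_1/\zeta\big). \tag{2}$$
Throughout, $\Delta=\zeta/\delta$.

A *controller* chooses $u_i$ on $[t_k,t_{k+1})$ as a measurable function of the follower's own exact state history, the messages it has sent or heard up to $t_k$, and an independent random seed shared by the followers. The function may depend on $i$, $k$ and all parameters.

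The tracking errors are $\varepsilon_i=x_i+[id,0,0]^\top-x_0$, and $\varepsilon$ stacks them. For $q\in[2,\infty]$, define
$$|\varepsilon|_q=\Big(\frac1N\sum_{i=1}^N\|\varepsilon_i\|^q\Big)^{1/q},\qquad J_q=\limsup_{t\to\infty}\ \sup_{u_0\text{ admissible}}\mathbb E\,|\varepsilon(t)|_q^2,$$
with $|\varepsilon|_\infty=\max_i\|\varepsilon_i\|$. Thus $NJ_2$ is the worst-case value of the collective error $\mathbb E[\varepsilon^\top\varepsilon]$ studied in [1], and $J_\infty$ measures the worst vehicle. We show that the optimal $J_q$ has the order of
$$\Phi_q=\frac1\delta+\frac1{r\delta}\Big(\frac Nr\Big)^{1-1/q}+\Big(\frac Nr\Big)^2\kappa^2,\qquad \kappa=\Big(1+\frac1{r\bar u\delta}\Big)^{1/3}. \tag{3}$$

*Remark 1.* The analysis in [1] uses continuous-time messages and a constant head speed, although its simulations include a maneuver. A lower bound needs both changes made here. Infinitely many independent messages would reveal the state in an arbitrarily short time, and a head vehicle with a known trajectory can be followed without messages. Forwarding and ranging sensors are absent from the controllers of [1], and our lower bounds do not apply when they are available.

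## III. General Private Quantization

This section compares two runs of the platoon and bounds how fast a difference between them can travel to the rear.

### A. Coupling of Two Maneuvers

Fix quantizers and controllers with $J_q<\infty$, and let $J>J_q$. Choose $k_0$ such that $\mathbb E|\varepsilon(t)|_q^2\le J$ for all $t\ge t_{k_0}$ and all admissible $u_0$. In the lower-bound proofs, *sample $j$* means time $t_{k_0+j}$.

In the first run, $u_0\equiv0$. In the second run, marked by primes, $u_0'=w:=\min(\bar u_0,W/h)$ between samples $0$ and $1$, and $u_0'=0$ otherwise. Then $0\le a_0'\le w$, and $v_0'-V$ increases to $wh\le W$, so $u_0'$ is admissible.

Let $\eta_j$ be $x_0'-x_0$ at sample $j$. The position difference is convex in time, zero at sample $0$ and positive at sample $1$. Hence
$$c_0\,j\le\|\eta_j\|\le\|\eta_j\|_1\le Cj,\qquad j=0,1,2,\dots \tag{4}$$

**Lemma 1.** *Suppose that under some coupling of the runs, with probability at least $1/2$, at least $N/2$ followers have equal states in the two runs at sample $n$. Then $J\ge c_0^2n^2/16$.*

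*Proof.* Each such follower has $\varepsilon_i-\varepsilon_i'=\eta_n$. On the stated event, $|\varepsilon-\varepsilon'|_q^2\ge2^{-2/q}c_0^2n^2\ge c_0^2n^2/2$. Therefore $c_0^2n^2/4\le\mathbb E|\varepsilon-\varepsilon'|_q^2\le4J$. ∎

We use the following coupling. Both runs have the same seed. At every sampling instant, given the past of both runs, the two messages of each vehicle are drawn from a maximal coupling, independently across vehicles. They thus differ with probability equal to the total variation distance of their laws. Each run has its correct distribution, and all messages agree through sample $0$.

Let $\mathcal F_j$ be generated by the seed and the messages of both runs through sample $j$. The states at sample $j$ are $\mathcal F_{j-1}$-measurable. Define the *front* $F_j$ as the largest index of a follower whose messages have differed by sample $j$, with $F_j=0$ if there is none.

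**Lemma 2.** *Let the quantizers be $\delta$-private, let the reach be at most $r$, and let $j\ge1$.*

1. *Every follower $i>F_{j-1}+r$ has equal states in the two runs through sample $j$. Moreover, $F_j\le F_{j-1}+r$.*
2. *Given $\mathcal F_{j-1}$, the messages of a follower $i>F_{j-1}$ differ at sample $j$ with probability at most $\delta(1+\|x_i-x_i'\|_1/\zeta)$, where the states are taken at sample $j$.*

*Proof.* A follower $i>F_{j-1}+r$ hears only followers of index greater than $F_{j-1}$. Their messages, and its own, agree through sample $j-1$. Its states therefore agree through sample $j$, and so do its messages. This proves 1). A follower $i>F_{j-1}$ has the same earlier messages in both runs, so 2) follows from (2). ∎

### B. Lower Bound on the Tracking Error

**Theorem 1.** *For every topology of reach at most $r$, all $\delta$-private quantizers, all controllers with $|u_i|\le\bar u$, and all $q\in[2,\infty]$,*
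$$J_q\ge c\,\Phi_q .$$

*Proof.* It suffices to bound $J$ below by a constant multiple of each term of (3), and then let $J\downarrow J_q$.

**Step 1: Observing the head vehicle.** If the head vehicle's messages agree through sample $n-1$, then all followers have equal states at sample $n$. By (2) and (4), its first disagreement occurs by sample $n-1$ with probability at most
$$\sum_{j=1}^{n-1}\delta(1+Cj/\zeta)\le C_1\delta(n-1)^2 .$$
Lemma 1 with $n=1+\lfloor(2C_1\delta)^{-1/2}\rfloor$ gives
$$J\ge c/\delta\ge c. \tag{5}$$

If $r>N/4$, then $\Phi_q\le C/\delta$, because $\kappa^2\le\kappa^3\le(1+1/\bar u_0)/\delta$. In that case the proof is complete.

Assume from now on that $r\le N/4$. If $F_{n-1}\le N/4$, then by Lemma 2 all followers $i>N/2$ have equal states at sample $n$. Lemma 1 therefore gives
$$\mathbb P(F_{n-1}\le N/4)\ge\tfrac12\quad\Longrightarrow\quad J\ge c_0^2n^2/16 . \tag{6}$$

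**Step 2: The error limits the speed of the front.** Let $n=1+\lfloor4\sqrt J/c_0\rfloor$. By (5), $n\le C\sqrt J$. The conclusion of (6) fails for this $n$, so
$$\mathbb E F_{n-1}\ge N/8 . \tag{7}$$

For $1\le j<n$, let $I_j$ be the set of followers with $F_{j-1}<i\le F_{j-1}+r$. Only these can advance the front at sample $j$. Put $\Gamma=r^{1-1/q}N^{1/q}$, so that $\Gamma\ge r$. The set $I_j$ is random, but Hölder's inequality gives, for every outcome,
$$\sum_{i\in I_j}\|\varepsilon_i\|_1\le\sqrt3\,\Gamma\,|\varepsilon|_q,$$
and likewise for $\varepsilon'$. Since $x_i-x_i'=\varepsilon_i-\varepsilon_i'-\eta_j$, Lemma 2 and (4) yield
$$\mathbb P(F_j>F_{j-1})\le\delta\Big(r+\frac{2\sqrt3\,\Gamma\sqrt J+Crn}{\zeta}\Big)\le C\delta\,\Gamma\sqrt J .$$
Each advance is at most $r$. Hence
$$\mathbb EF_{n-1}\le rn\cdot C\delta\,\Gamma\sqrt J\le C\delta r\Gamma J .$$
Comparison with (7) gives $J\ge cN/(\delta r\Gamma)$, which is the second term of (3).

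**Step 3: The actuators limit the speed of the front.** For $l\ge0$, let $\sigma_l=\min\{j:F_j>lr\}$, with $\min\emptyset=\infty$. Suppose that $\sigma_l<\infty$. Since $F_{\sigma_l-1}\le lr$, Lemma 2 shows that $\sigma_{l+1}>\sigma_l$. It also shows that the followers $i>(l+1)r$ have equal states at sample $\sigma_l$.

Let $\bar u<\infty$. The two inputs of such a follower differ by at most $2\bar u$, and by (1) so do its accelerations. Thus, $j\ge1$ samples later,
$$\|x_i-x_i'\|_1\le2\bar u\big(1+jh+(jh)^2/2\big)\le C\bar u j^2 .$$
At sample $\sigma_{l+1}$, one of the at most $r$ followers with $(l+1)r<i\le(l+2)r$ has its first disagreement. By Lemma 2 and $\bar u\ge\bar u_0$, for every integer $j_*\ge0$,
$$\mathbb P(\sigma_{l+1}-\sigma_l\le j_*\mid\mathcal F_{\sigma_l})\le r\delta\sum_{j=1}^{j_*}(1+C\bar uj^2/\zeta)\le C_2\,r\bar u\delta\,j_*^3 .$$

Choose $j_*=\lfloor(4C_2r\bar u\delta)^{-1/3}\rfloor$, and set $j_*=0$ if $\bar u=\infty$. In both cases, $j_*+1\ge c\kappa$. Call $l$ *fast* if $\sigma_l<\infty$ and $\sigma_{l+1}-\sigma_l\le j_*$. Each $l$ is fast with probability at most $1/4$.

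Let $M=\lfloor N/(4r)\rfloor\ge N/(8r)$. By Markov's inequality, with probability at least $1/2$, at most half of $0,\dots,M-1$ are fast. On this event,
$$\sigma_M\ge n:=\lceil M(j_*+1)/2\rceil,$$
so $F_{n-1}\le Mr\le N/4$. Now (6) gives $J\ge c(N/r)^2\kappa^2$. ∎

*Remark 2.* An $(\epsilon,\delta)$-differentially private message is also $(0,\epsilon+\delta)$-differentially private. Theorem 1 therefore applies to such quantizers with $\delta$ replaced by $\min(1,\epsilon+\delta)$. Tightness is claimed only for $\epsilon=0$.

## IV. Dithered Quantization

Hölder's inequality in Step 2 is tight when the $r$ vehicles at the front carry a constant fraction of the total error. This suggests sending information down the platoon as a traveling pulse. In this section, *sample $k$* means time $t_k$.

### A. Dithered Quantizer for Platoon Control

Every vehicle broadcasts
$$\mathcal Q_u(x)=\zeta\Big\lfloor\frac{p+\xi}{\zeta}+\frac12\Big\rfloor,\qquad \xi\text{ uniform on }[-\Delta/2,\Delta/2], \tag{8}$$
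with a fresh $\xi$ for each message. Put $\rho=(\Delta+\zeta)/2$. Given a nominal position $\bar p$, call a message $y$ an *alarm* if $|y-\bar p|>\rho$. Its sign is the sign of $y-\bar p$.

**Lemma 3.** *The quantizer (8) is $\delta$-private. If $p=\bar p+b\lambda$ with $b\in\{-1,1\}$ and $\lambda\ge0$, then:*

1. *there is no alarm when $\lambda=0$;*
2. *every alarm has sign $b$;*
3. *for $2\zeta\le\lambda\le2\Delta$, an alarm has probability at least $\lambda/(2\Delta)$.*

*Proof.* The laws of $p+\xi$ and $p'+\xi$ are within total variation distance $|p-p'|/\Delta$, and rounding cannot increase this distance. Statements 1) and 2) follow from $|y-p|\le\rho$. Since $b(y-\bar p)\ge\lambda+b\xi-\zeta/2$, an alarm occurs whenever $b\xi>\Delta/2-(\lambda-\zeta)$. In case 3), this event has probability $\min(1,(\lambda-\zeta)/\Delta)\ge\lambda/(2\Delta)$. ∎

Assume that the topology supports range $r$. The controller is built as follows.

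**Groups.** Let $g=\lceil r/2\rceil$ under (T1) or (T2), and $g=N$ under (T3). Divide the followers, from the front, into $L=\lceil N/g\rceil$ consecutive groups of size $g$; the last may be smaller. Then
$$r/2\le g\le r,\qquad N/r\le L\le3N/r .$$
Every member of group $1$ hears the head vehicle. For $l<L$, every member of groups $l$ and $l+1$ hears all of group $l$.

**Parameters.** Fix a target $\Psi\ge\Phi_q$ and a constant $m_0\ge1$, to be chosen in Lemma 4. Define the ramp length $m$, the update period $H$, the reference step $R$ and the pulse amplitude $\alpha$ by
$$m=\Big\lceil m_0\frac rN\sqrt\Psi\Big\rceil,\quad H=32Lm,\quad R=2WhH,\quad \alpha=2\max\Big(\zeta,\frac{\Delta}{rm}\Big).$$
By (3), $(r/N)\sqrt\Psi\ge\kappa\ge1$. Consequently,
$$m\ge m_0\kappa,\qquad \sqrt\Psi\le H\le192\,m_0\sqrt\Psi,\qquad 2\zeta\le\alpha\le2\Delta . \tag{9}$$
The second term of (3) gives
$$\alpha\Big(\frac rN\Big)^{1/q}\le2\zeta+\frac{2\zeta}{r\delta\sqrt\Psi}\Big(\frac Nr\Big)^{1-1/q}\le4\zeta\sqrt\Psi . \tag{10}$$

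**Encoding.** Let $s(t)=p_0(t)-Vt$ and $s_n=s(t_{nH})$. At sample $nH$, for $n\ge1$, group $1$ computes
$$\hat s_n=\frac\Delta2+\min_{(n-1)H<k\le nH}(y_{0,k}-Vt_k). \tag{11}$$
It then produces one bit by delta modulation:
$$b_n=\operatorname{sign}(\hat s_n-z_{n-1}),\qquad z_n=z_{n-1}+Rb_n,$$
where $z_0=0$ and $\operatorname{sign}(0)=1$.

**Timing.** Set $D_{n,0}=nH$ and $D_{0,l}=X_{0,l}=0$. For $1\le l<L$, group $l$ starts to transmit bit $n$ at sample
$$S_{n,l}=\max(D_{n,l-1},D_{n-1,l}).$$
Let $K_{n,l}$ be the first sample after $S_{n,l}$ at which a member of group $l$ raises an alarm, relative to its nominal position in (12) below. The transmission ends at
$$D_{n,l}=K_{n,l}+2m .$$
The last group does not transmit bits, and $D_{n,L}=D_{n,L-1}$. Each group $l\le L$ shifts its nominal position by $Rb_n$ during the $H/2$ sampling periods that end at
$$X_{n,l}=\max(D_{n,l},X_{n-1,l})+H/2 .$$

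**Motion.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi_{k,j}(t)=\psi((t/h-k)/j)$, a transition that starts at sample $k$ and lasts $j$ periods. Define
$$Z_l=R\sum_{n\ge1}b_n\,\psi_{X_{n,l}-H/2,\;H/2},\qquad \beta_l=\alpha\sum_{n\ge1}b_n\big(\psi_{S_{n,l},\,m}-\psi_{K_{n,l}+m,\,m}\big),$$
with $\beta_L=0$. Follower $i$ in group $l$ has nominal and actual positions
$$\bar p_i=Vt-id+Z_l,\qquad p_i=\bar p_i+\beta_l . \tag{12}$$
It realizes this motion with the input $u_i=\tau\dddot p_i+\ddot p_i$.

The $n$th pulse in $\beta_l$ has sign $b_n$ and vanishes outside the interval between samples $S_{n,l}$ and $D_{n,l}$. It has full amplitude $\alpha$ from sample $S_{n,l}+m$ to sample $K_{n,l}+m$.

### B. Performance Analysis

**Lemma 4.** *The controller is causal and uses only messages that the topology provides. If the constant $m_0$ is large enough, then $|u_i|\le\bar u$.*

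*Proof.* Fix $l<L$. We show by induction on $k$ that, at sample $k$, groups $l$ and $l+1$ both know every $K_{n,l}\le k$ and the corresponding $b_n$. These data determine $Z_l(t_{k+1})$, so both groups can test the messages of sample $k+1$ for alarms. The pulse vanishes from $D_{n-1,l}$ to $S_{n,l}$. By Lemma 3, $K_{n,l}$ is therefore the first alarm time after $D_{n-1,l}$, and the alarm has sign $b_n$. This completes the induction.

In particular, group $l+1$ knows $b_n$ and $D_{n,l}$ before it has to act on them. Group $1$ knows $b_n$ at sample $D_{n,0}$.

The transitions within $Z_l$ do not overlap, and neither do those within $\beta_l$. Hence $|u_i|\le C(R/H^2+\alpha/m^2)$, with $C$ independent of $m_0$. Let $\bar u<\infty$. By (9), $H\ge m\ge m_0$ and $m^3\ge m_0^3/(r\bar u\delta)$, so
$$\frac R{H^2}+\frac\alpha{m^2}\le\frac{2Wh}{m_0}+\frac{2\zeta}{m_0^2}+\frac{2\zeta\bar u}{m_0^3}.$$
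Since $\bar u\ge\bar u_0$, a sufficiently large constant $m_0$ ensures $|u_i|\le\bar u$. ∎

This value of $m_0$ is fixed from now on.

**Lemma 5.** *For every admissible $u_0$ and every $n$, $\mathbb E(z_n-s_n)^2\le CH^2$.*

*Proof.* Put $e_n=|\hat s_n-s_n|$. Since $|\dot s|\le W$, (11) gives
$$e_n\le WhH+\zeta/2+\min_k(\xi_{0,k}+\Delta/2),$$
where the minimum runs over $H$ independent dithers. It exceeds $\theta\ge0$ with probability at most $e^{-H\theta/\Delta}$. Moreover, $H^2\ge1/\delta$ implies $\Delta/H\le\zeta H$. Thus
$$\mathbb E e_n^4\le CH^4 . \tag{13}$$

Let $\gamma_n=|z_n-s_n|$ and $\lambda=|s_n-z_{n-1}|$, so that $\lambda\le\gamma_{n-1}+R/2$. If $\lambda\le e_n$, then $\gamma_n\le R+e_n$. Otherwise $b_n$ has the sign of $s_n-z_{n-1}$, and $\gamma_n=|\lambda-R|$. In both cases,
$$\gamma_n\le\max(R+e_n,\ \gamma_{n-1}-R/2).$$
As $\gamma_0=0$, iteration gives
$$\gamma_n\le R+\max_{0\le j<n}(e_{n-j}-jR/2)_+ .$$
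Use $(x-\theta)_+^2\le x^4/\theta^2$, valid for $\theta>0$, together with (13):
$$\mathbb E\gamma_n^2\le2R^2+2\mathbb Ee_n^2+2\sum_{j=1}^{n-1}\frac{4\,\mathbb Ee_{n-j}^4}{j^2R^2}\le CH^2 .\qquad∎$$

Write $X_n=X_{n,L}$. Since $D_{n,l}$ is nondecreasing in $l$, we have $D_{n,l}\le X_{n,l}\le X_n$ for $1\le l\le L$. All motion caused by bit $n$ is therefore complete at sample $X_n$. Call the bit *pending* at time $t$ if $nH\le t/h<X_n$, and let $\nu(t)$ be the number of pending bits.

**Lemma 6.** *For every admissible $u_0$ and every $t$, $\mathbb E\nu(t)^2\le C$.*

*Proof.* For $1\le l<L$, let $T_{n,l}=D_{n,l}-S_{n,l}$. Then $T_{n,l}\le3m+G$, where $G=(K_{n,l}-S_{n,l}-m)_+$.

Condition on all quantizer randomness of the head vehicle and of the groups before $l$, and on that of group $l$ through the stopping time $S_{n,l}$. No group uses messages from later groups, so this conditioning determines every $T_{n',l'}$ with $l'<l$, or with $l'=l$ and $n'<n$.

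From sample $S_{n,l}+m$ until the first alarm, all $g$ members are at full amplitude. By Lemma 3, the conditional probability that $G\ge j$, for an integer $j\ge0$, is at most
$$\Big(1-\frac{\alpha}{2\Delta}\Big)^{gj}\le e^{-j/(2m)}.$$
So $G$ is dominated by an exponential variable of mean $2m$. The conditional expectation of $e^{T_{n,l}/(4m)}$ is then at most $2e^{3/4}\le e^2$. Order the pairs $(n,l)$ first by $l$ and then by $n$. Successive conditioning gives, for every finite set $\mathcal I$ of pairs,
$$\mathbb E\exp\Big(\frac1{4m}\sum_{(n,l)\in\mathcal I}T_{n,l}\Big)\le e^{2|\mathcal I|}. \tag{14}$$

Let $Y_n=\sum_{l=1}^{L-1}T_{n,l}$. Induction on $l$ in the timing rules yields
$$X_n\le\max(nH,X_{n-1})+Y_n+H/2 .$$
Iterating in $n$, we obtain
$$X_n\le(n+1)H+\max_{1\le j\le n}\big(Y_{n-j+1}+\dots+Y_n-jH/2\big).$$
Since $H/(4m)=8L$, Markov's inequality and (14) give, for $\theta\ge0$,
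$$\mathbb P\big(X_n>(n+1+\theta)H\big)\le\sum_{j\ge1}e^{2Lj-4Lj-8L\theta}\le e^{-\theta}.$$

Finally, let $n=\lfloor t/(hH)\rfloor$. The sequence $(X_{n'})$ is increasing, so $\nu(t)\ge j$ implies $j\le n$ and $X_{n-j+1}>nH$. For $j\ge2$, this has probability at most $e^{-(j-2)}$. The claim follows. ∎

**Theorem 2.** *Suppose that the topology supports range $r$, and let $q\in[2,\infty]$. The $\delta$-private quantizer (8) and the above controller, with $\Psi=\Phi_q$, satisfy $|u_i|\le\bar u$ and*
$$\mathbb E|\varepsilon(t)|_q^2\le C\,\Phi_q$$
*for every admissible $u_0$ and all $t\ge0$.*

*Proof.* Privacy and the input bound are given by Lemmas 3 and 4. For follower $i$ in group $l$,
$$\varepsilon_i=[Z_l-s,\ \dot Z_l-\dot s,\ \ddot Z_l-\ddot s]^\top+[\beta_l,\ \dot\beta_l,\ \ddot\beta_l]^\top .$$
Let $n=\lfloor t/(hH)\rfloor$ and $\nu=\nu(t)$. Then
$$|Z_l-z_n|\le R\nu,\qquad |s-s_n|\le R/2,\qquad |\dot Z_l|+|\ddot Z_l|\le CR,\qquad |\dot s|+|\ddot s|\le W+\bar u_0 .$$
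So the first vector has norm at most $|z_n-s_n|+CH(1+\nu)$.

The second vector has norm at most $C\alpha$. Each pending bit is being transmitted by at most one group, so this vector is nonzero for at most $r\nu$ followers. Since $\nu$ is an integer,
$$|\varepsilon(t)|_q\le|z_n-s_n|+CH(1+\nu)+C\alpha\,(r/N)^{1/q}\,\nu .$$
Lemmas 5 and 6, together with (9) and (10), give $\mathbb E|\varepsilon(t)|_q^2\le C\Psi$. ∎

*Remark 3.* The construction serves to show that Theorem 1 is tight for the criterion $J_q$. That criterion does not enforce collision avoidance or follower speed limits, and the pulses need not respect them. Adding such constraints leaves the lower bound valid.

## V. Probabilistic Quantization

The quantizer $\mathcal Q_p$ of [1] maps each state component $z$ to $\Delta\lfloor z/\Delta+U\rfloor$, with independent variables $U$ uniform on $[0,1)$. If two inputs $z,z'$ use the same $U$, their outputs differ with probability at most $|z-z'|/\Delta$. Hence $\mathcal Q_p$ is $\delta$-private for $\Delta=\zeta/\delta$. We now fix this quantizer and optimize only the controllers.

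**Theorem 3.** *Let every vehicle use $\mathcal Q_p$ with step $\Delta=\zeta/\delta$, and let $q\in[2,\infty]$.*

1. *If the reach is at most $r$, then all controllers with $|u_i|\le\bar u$ satisfy $J_q\ge c(\Phi_q+\delta^{-4/3})$.*
2. *If the topology supports range $r$, and either $\bar u=\infty$ or (T3) holds, then some controller with $|u_i|\le\bar u$ satisfies $J_q\le C(\Phi_q+\delta^{-4/3})$.*

*Proof.* For statement 1), Theorem 1 gives $J_q\ge c\Phi_q\ge c/\delta$. It remains to prove $J_q\ge c\Delta^{4/3}$ when $\Delta$ exceeds a sufficiently large constant.

Use the two runs of Section III-A. Since $V>0$, we may increase $k_0$ so that $Vt_{k_0}$ modulo $\Delta$ lies in $[\Delta/3,\Delta/3+Vh]$. Let $n=\lfloor c_1\Delta^{2/3}\rfloor$, with $c_1\le1$. For large $\Delta$, both head positions stay in the middle third of the same quantization cell at samples $0,\dots,n-1$.

At sample $j$, the two position messages are Bernoulli variables on the endpoints of this cell. Their parameters $\pi,\pi'$ lie in $[1/3,2/3]$ and differ by at most $Cj/\Delta$. Their relative entropy is at most
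$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{Cj^2}{\Delta^2}.$$
The head vehicle's messages are independent across samples and components. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, its two sequences of position messages through sample $n-1$ are within distance $Cn^{3/2}/\Delta$. The velocity and acceleration messages add at most $n(W+\bar u_0)/\Delta$. The total is at most $Cc_1^{3/2}$, which is at most $1/2$ for a small constant $c_1$.

Couple these two message sequences maximally, and give the followers the same randomness in both runs. With probability at least $1/2$, all followers have equal states at sample $n$. Lemma 1 gives $J\ge cn^2\ge c\Delta^{4/3}$, and statement 1) follows.

For statement 2), use the design of Section IV with $\Psi=\Phi_q+\delta^{-4/3}$. Replace (11) by the average, over the same window, of the head vehicle's position messages minus $Vt_k$. The bias is at most $WhH$. The quantization errors are independent, centered and bounded by $\Delta$, so their average has fourth moment at most $3\Delta^4/H^2$. Since $H\ge\delta^{-2/3}$, this is at most $3\zeta^4H^4$. Thus (13) and Lemma 5 remain valid. Under (T3) there is one group and no pulse, and the proof of Theorem 2 applies directly.

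If $\bar u=\infty$, signal through the acceleration instead. Shorten each transition in $Z_l$ to one sampling period, keeping its starting time, so that $\ddot Z_l(t_k)=0$ for all $k$. In (12), replace $\beta_l$ by $\omega\beta_l$, where
$$\omega(t)=\Big(\frac h{2\pi}\Big)^2\Big(1-\cos\frac{2\pi t}h\Big).$$
At the sampling instants, $\omega=\dot\omega=0$ and $\ddot\omega=1$. Hence $a_i(t_k)=\beta_l(t_k)$ for each member of group $l$.

Now call a message an alarm if its acceleration component is nonzero, and give it the sign of that component. An acceleration $b\lambda$, with $\lambda\ge0$, produces an alarm with probability $\min(1,\lambda/\Delta)$, always of sign $b$. The three alarm properties of Lemma 3 therefore hold, and so do causality and Lemma 6. We still have $|\dot Z_l|+|\ddot Z_l|\le CR$, and $\omega\beta_l$ and its first two derivatives are bounded by $C\alpha$. The proof of Theorem 2 then gives $J_q\le C\Psi$. ∎

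*Remark 4.* The quantizers $\mathcal Q_u$ and $\mathcal Q_p$ have the same per-message guarantee. However, $H$ messages locate a fixed position to accuracy of order $\Delta/H$ under $\mathcal Q_u$, and only $\Delta/\sqrt H$ under $\mathcal Q_p$ in the middle of a cell. This is the known gap between irregular and regular noise [17], [18]. An eavesdropper benefits from it as much as a follower does, and Definition 2 does not register the difference.

## VI. Trade-off Between Control and Privacy

The three theorems determine the optimal collective error for the topologies considered in [1].

**Corollary 1.** *In the model of Section II, the infimum of $NJ_2$ over all controllers is within constant factors of the following expressions.*

| Topology | Input limit | Best $\delta$-private quantizer | Quantizer $\mathcal Q_p$ |
|---|---|---|---|
| PLF, BDL, TPLF | any $\bar u\ge\bar u_0$ | $N/\delta$ | $N/\delta^{4/3}$ |
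| PF, BD, TPF | $\bar u=\infty$ | $N^{3/2}/\delta+N^3$ | $N/\delta^{4/3}+N^3$ |
| PF, BD, TPF | $\bar u=\bar u_0$ | $N^{3/2}/\delta+N^3/\delta^{2/3}$ | not determined |

*Proof.* Apply Theorems 1–3 with $r=N$ in the first row and $r=1$ in the others. For TPF, use the lower bound with $r=\min(2,N)$, which changes $\Phi_q$ by a factor of at most $7$. In the second row for $\mathcal Q_p$, the term $N^{3/2}/\delta=(N/\delta^{4/3})^{3/4}(N^3)^{1/4}$ is absorbed by the other two. ∎

For a fixed platoon with unconstrained inputs, three exponents thus appear as $\delta\to0$. The curve of [1] is $\delta^{-2}$. The best controller for the same quantizer achieves $\delta^{-4/3}$, even behind a maneuvering head vehicle. The best quantizer achieves $\delta^{-1}$, and no design in the model does better.

The results also show how much communication range is needed under strong privacy. For the two-sided topology with $N$, $r$ and $\bar u$ fixed,
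$$\lim_{\delta\to0}\delta\,\Phi_q=1+\frac{N^{1-1/q}}{r^{2-1/q}} .$$
In this limit, a range of order $N^{1/3}$ is necessary and sufficient to match, within a constant factor, the collective error of a platoon in which every follower hears the head vehicle. For the error of the worst vehicle, the corresponding range is $N^{1/2}$.

## VII. Conclusion

We have determined the order of the optimal tracking error for platoons that exchange only per-message private versions of their own states. The result covers six standard topologies and all two-sided ones. The error has three sources: observing the head vehicle, leaving the formation to pass information on, and the time that the actuators need to make such a move visible. Each is unavoidable, and a single design attains all three. The standard probabilistic quantizer incurs a further collective cost of order $N\delta^{-4/3}$.

The leading constants remain open. So do the optimal order for $\mathcal Q_p$ on chains with bounded inputs, and the tightness of Theorem 1 for one-sided topologies of growing range.

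## References

[1] K. Zhang, Z. Li, and W. Lin, "Distributed platoon control under quantization: Stability analysis and privacy preservation," arXiv:2510.05959, 2025.

[2] Y. Zheng, S. E. Li, J. Wang, D. Cao, and K. Li, "Stability and scalability of homogeneous vehicular platoon: Study on the influence of information flow topologies," *IEEE Trans. Intell. Transp. Syst.*, vol. 17, no. 1, 2016.

[3] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[4] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[5] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[6] Y. Wang and T. Başar, "Quantization enabled privacy protection in decentralized stochastic optimization," *IEEE Trans. Autom. Control*, vol. 68, no. 7, 2023.

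[7] L. Liu, Y. Kawano, and M. Cao, "Design of stochastic quantizers for privacy preservation," arXiv:2403.03048, 2024.

[8] C. Weng and E. Nekouei, "Optimal privacy-aware co-design of quantizer and controller in networked control systems," arXiv:2604.08860, 2026.

[9] Y. Ma, S. Spurgeon, T. Li, and B. Chen, "To what extent can inherent communication noise guarantee privacy in distributed cooperative control?" arXiv:2607.25564, 2026.

[10] C.-Y. Chiu and M. Hale, "The cost of differential privacy in linear-quadratic dynamic games," arXiv:2610.07238, 2026.

[11] Q. Geng and P. Viswanath, "Optimal noise adding mechanisms for approximate differential privacy," arXiv:1305.1330, 2013.

[12] E. Domanovitz, T. Philosof, and A. Khina, "The information velocity of packet-erasure links," arXiv:2201.04257, 2022.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] J. van den Berg and C. Maes, "Disagreement percolation in the study of Markov fields," *Ann. Probab.*, vol. 22, no. 2, 1994.

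[15] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[16] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[17] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, vol. 47, no. 1, 2001.

[18] A. Meister and M. Reiß, "Asymptotic equivalence for nonparametric regression with non-regular errors," *Probab. Theory Relat. Fields*, vol. 155, 2013.
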